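# CONTINUOUS TUNING WITH POLYNOMIAL SPECIFICATIONS: SEMIALGEBRAIC IN ALL DIMENSIONS, UNDECIDABLE WITH TWO TOLERANCES AND TWO TUNING PARAMETERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask what becomes of the design centering, tolerancing and tuning (DCTT) problem when the tuning must depend continuously on the tolerances. For rational polynomial specifications on boxes, the resulting constraint function is always semialgebraic, belongs to a computable finite list of candidates, and obeys a finite multiplier rule. Nevertheless, with only two tolerances and two tuning parameters, no algorithm can tell whether its value is at most −1 or at least 1. This holds for a single polynomial specification, and also for concave quadratic ones. These dimensions are the least possible: in fixed dimensions, with one tolerance or one tuning parameter, the problem can be solved exactly in polynomial time.

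## 1. Introduction

A manufactured device differs from its nominal design $x\in\mathbb R^n$ by an error $\varepsilon\in E\subset\mathbb R^{n_\varepsilon}$, which is compensated afterwards by a tuning $\tau\in T\subset\mathbb R^{n_\tau}$. Given finitely many specifications $\zeta^k\le0$, $k\in K$, put $\zeta=\max_k\zeta^k$. The DCTT problem [1,2] minimizes a cost $f^0(x)$ subject to

$$\psi_{E,T}(x)=\max_{\varepsilon\in E}\ \min_{\tau\in T}\ \zeta(x,\varepsilon,\tau)\le0. \tag{1}$$

Polak [1] makes the tuning rule $\varepsilon\mapsto\tau_\varepsilon$ a design variable. This gives him an optimality condition and an outer approximations algorithm, which retains the values of the rule at finitely many points. The rule is allowed to be an arbitrary map.

If the error drifts during operation and the tuning has to follow it, jumps are not acceptable. We therefore replace (1) by

$$\psi^*(x)=\inf_{y\in C(E,T)}\ \max_{\varepsilon\in E}\ \zeta(x,\varepsilon,y(\varepsilon))\le0, \tag{2}$$

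and denote by $P^*$ the problem of minimizing $f^0$ subject to (2). The infimum need not be attained, so (2) says that the specifications can be met to any accuracy. Throughout, $E$ and $T$ are boxes with rational vertices, and $f^0$ and the $\zeta^k$ are polynomials with rational coefficients. By Bernstein approximation, polynomial rules give the same infimum. Thus $\psi^*$ is also the limit of the hierarchy of polynomial decision rules used in adjustable robust optimization [3,4].

When $\zeta$ is convex in $\tau$, a partition of unity gives $\psi^*=\psi_{E,T}$, as in Michael's theorem [5]. In general the two differ. For $E=T=[-1,1]$ and

$$\zeta=1-\tau^2+\varepsilon\tau-x \tag{3}$$

we have $\psi_{E,T}(x)=-x$. Every continuous rule has a fixed point, at which $\zeta=1-x$, and the rule $y=0$ attains this value. Hence $\psi^*(x)=1-x$. No finite set of tolerances detects the difference, since any finitely many tunings can be interpolated continuously.

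Our question is how much of the theory in [1] survives for $P^*$. We show that the optimality condition has a finite counterpart and that $\psi^*$ is semialgebraic (Theorems 1 and 2). The algorithm has no counterpart once $n_\varepsilon,n_\tau\ge2$ (Theorem 3 and its corollary). The remaining dimensions are tractable (Theorem 4).

The closest earlier results concern the extension of continuous maps. The word problem makes extension over a disc undecidable, and Čadek, Krčál, Matoušek, Vokřínek and Wagner [6] proved undecidability for simply connected targets, with sources of dimension at least four. Franek and Krčál [7] deduced that the robustness of a root of a piecewise linear map, although always a critical value, cannot be approximated. These arguments need a target with complicated homotopy groups. They do not apply to two tuning parameters, because an open planar set is aspherical and its fundamental group is free. In our construction the difficulty comes from the way the admissible set moves with $\varepsilon$.

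Sokantika and Thamrongthanyalak [8] studied definable continuous selections when the source or the target has dimension one, which are the two cases of Theorem 4. For piecewise constant rules, see [9]. We know of no earlier proof that the limit of polynomial rules is semialgebraic for nonconvex specifications.

## 2. Reduction to Finitely Many Levels

The function $\psi^*$ is locally Lipschitz, being an infimum of functions that are locally Lipschitz with a common constant. We shall show that it is a selection from a finite set of critical values. The pattern is that of the minimax principle [10] and of graph selectors [11]. The point specific to our problem is to find deformations that take rules to rules.

**Definition:** A *balanced system* at $(x,c)$ consists of $\varepsilon\in E$, tunings $\tau_0,\dots,\tau_{n_\varepsilon}\in T$, and weights $\mu_{jk}\ge0$ of sum one, such that for every $j$ and $k$

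$$\zeta(x,\varepsilon,\tau_j)=c,\qquad \mu_{jk}\,[\zeta^k(x,\varepsilon,\tau_j)-c]=0, \tag{4a}$$

$$\Big\langle\sum_k\mu_{jk}\nabla_\tau\zeta^k(x,\varepsilon,\tau_j),\,u-\tau_j\Big\rangle\ge0\quad\forall u\in T, \tag{4b}$$

and

$$\Big\langle\sum_{j,k}\mu_{jk}\nabla_\varepsilon\zeta^k(x,\varepsilon,\tau_j),\,e-\varepsilon\Big\rangle\le0\quad\forall e\in E. \tag{4c}$$

Let $\Sigma$ be the set of pairs $(x,c)$ at which a balanced system exists.

Conditions of the form (4c) are familiar in generalized semi-infinite programming [12]. Here the $\tau_j$ need not minimize $\zeta(x,\varepsilon,\cdot)$. For example, in (3) the point $\varepsilon=\tau_j=0$ is balanced at the level $1-x$, although $0$ is the worst tuning for $\varepsilon=0$.

**Proposition 1:** Fix $(x,c)$ and $\varepsilon\in E$. No balanced system at $(x,c)$ has the tolerance $\varepsilon$ if and only if there is an $e\in E$ with the following property. For every $\tau\in T$ with $\zeta(x,\varepsilon,\tau)=c$, there is a $u\in T$ such that

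$$\langle\nabla_\tau\zeta^k,u-\tau\rangle<\langle\nabla_\varepsilon\zeta^k,e-\varepsilon\rangle\quad\text{for all $k$ with }\zeta^k=c, \tag{5}$$

everything being evaluated at $(x,\varepsilon,\tau)$.

**Proof:** If both a balanced system and such an $e$ exist, then summing (5) with the weights $\mu_{jk}$ contradicts (4b,c).

Suppose that there is no balanced system. Consider the compact set of pairs $(\tau,\lambda)$, where $\zeta(x,\varepsilon,\tau)=c$ and $\lambda$ is a probability vector supported on the indices with $\zeta^k=c$. On it, define the continuous functions

$$\sigma(\tau,\lambda)=\min_{u\in T}\Big\langle\sum_k\lambda_k\nabla_\tau\zeta^k,u-\tau\Big\rangle\le0,\qquad \xi(\tau,\lambda)=\sum_k\lambda_k\nabla_\varepsilon\zeta^k .$$

By Carathéodory's theorem, every vector $\xi$ in the convex hull of $\{\xi(\tau,\lambda)\mid\sigma(\tau,\lambda)=0\}$ satisfies $\max_{e\in E}\langle\xi,e-\varepsilon\rangle>0$. The minimax theorem gives an $e_0\in E$ such that $\langle\xi,e_0-\varepsilon\rangle>0$ wherever $\sigma=0$.

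On the compact set where $\langle\xi,e_0-\varepsilon\rangle\le0$, the function $\sigma$ is therefore bounded away from zero. Hence $\sigma<\langle\xi,e-\varepsilon\rangle$ at all pairs, if $e=\varepsilon+s(e_0-\varepsilon)$ with $s>0$ small. For fixed $\tau$, the minimax theorem in $(\lambda,u)$ now yields (5). ¤

**Proposition 2:** For every $x$, $(x,\psi^*(x))\in\Sigma$.

**Proof:** Put $c=\psi^*(x)$, suppress $x$, and suppose that $(x,c)\notin\Sigma$. For each $\varepsilon$, the set of points $e$ in Proposition 1 is nonempty and convex. A point $e$ that serves for $\varepsilon$ also serves for all nearby tolerances, because $T$ is compact, (5) is strict, and inactive indices remain inactive. A partition of unity therefore gives a continuous choice $e:E\to E$.

The same argument then gives a continuous $u:E\times T\to T$ such that

$$d^k(\varepsilon,\tau):=\langle\nabla_\tau\zeta^k,u(\varepsilon,\tau)-\tau\rangle-\langle\nabla_\varepsilon\zeta^k,e(\varepsilon)-\varepsilon\rangle<0$$

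whenever $\zeta^k=\zeta=c$. By compactness there is an $\alpha>0$ such that

$$\zeta\le c+\alpha\ \text{ and }\ \zeta^k\ge c-\alpha\quad\Longrightarrow\quad d^k\le-2\alpha. \tag{6}$$

Given a continuous rule $y$ and $s\in(0,1]$, we define a new continuous rule $y_s:E\to T$, which borrows the tuning of a nearby tolerance and corrects it:

$$\varepsilon'=\varepsilon+s(e(\varepsilon)-\varepsilon),\qquad\tau'=y(\varepsilon'),\qquad y_s(\varepsilon)=\tau'+s(u(\varepsilon',\tau')-\tau').$$

Since $e$ is uniformly continuous,

$$\zeta^k(\varepsilon,y_s(\varepsilon))=\zeta^k(\varepsilon',\tau')+s\,d^k(\varepsilon',\tau')+o(s), \tag{7}$$

uniformly in $\varepsilon$, $k$ and the rule $y$.

Fix $s$ so small that the remainder in (7) is at most $\alpha s$, and the last two terms together are at most $\alpha/2$. Choose $y$ with $\zeta(\varepsilon,y(\varepsilon))\le c+\alpha s/2$ on $E$. If $\zeta^k(\varepsilon',\tau')\ge c-\alpha$, then (6) shows that (7) is at most $c-\alpha s/2$. Otherwise (7) is at most $c-\alpha/2$. This contradicts the definition of $c$. ¤

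We use the following standard facts [13,14]. Quantifiers can be eliminated, and cylindrical decompositions computed, effectively over $\mathbb Q$. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on an open set is $C^1$ off a closed semialgebraic set of smaller dimension.

**Theorem 1:** The function $\psi^*$ is semialgebraic and is defined over $\mathbb Q$. From the data one can compute a finite list of semialgebraic functions which contains it. In particular, the optimal value of $P^*$, when finite, is an algebraic number.

**Proof:** Consider a $C^1$ curve, defined on an open interval, of points $(x,c)$ and balanced systems at them, along which the support of $\mu$ is constant. For $(j,k)$ in the support, differentiate the identity $\zeta^k(x,\varepsilon,\tau_j)=c$, and sum with the weights $\mu_{jk}$.

Freeze the coefficients of the linear function of $u$ in (4b) at a given parameter value. Along the curve $\tau_j$, this function has a minimum at that value, so the term in $\dot\tau_j$ vanishes. The term in $\dot\varepsilon$ vanishes likewise, by (4c). Thus

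$$\dot c=\Big\langle\sum_{j,k}\mu_{jk}\nabla_x\zeta^k(x,\varepsilon,\tau_j),\,\dot x\Big\rangle. \tag{8}$$

The set $\Sigma$ is semialgebraic. If a fibre $\Sigma_x$ were infinite, it would contain an interval. A semialgebraic selection of balanced systems would be $C^1$, with constant support, on a subinterval, and (8) would give $1=0$. Hence all the fibres are finite.

Compute a cylindrical decomposition adapted to $\Sigma$. Over each cell of $\mathbb R^n$, the set $\Sigma$ consists of finitely many disjoint graphs of continuous functions. The cell is connected and $\psi^*$ is continuous, so by Proposition 2 it coincides there with one of these functions. The required list consists of all the ways of choosing one graph over each cell. ¤

Let $M(x)$ be the set of vectors $\sum_{j,k}\mu_{jk}\nabla_x\zeta^k(x,\varepsilon,\tau_j)$ arising from the balanced systems at $(x,\psi^*(x))$.

**Theorem 2:** The Clarke generalized gradient satisfies $\partial\psi^*(x)\subset\operatorname{co}M(x)$. If $\hat x$ is a local solution of $P^*$, then

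$$0\in\operatorname{co}\big(\{\nabla f^0(\hat x)\}\cup M(\hat x)\big). \tag{9}$$

**Proof:** By Theorem 1 we can select a balanced system at $(x,\psi^*(x))$ semialgebraically in $x$. Off a closed null set, this selection and $\psi^*$ are $C^1$, and the support of $\mu$ is locally constant. There (8) gives $\nabla\psi^*(x)\in M(x)$.

The map $M$ is locally bounded and has a closed graph. The generalized gradient is the convex hull of the limits of gradients taken outside any given null set [15, Theorem 2.5.1], which proves the inclusion. Finally, $\hat x$ is a local minimizer of $\max\{f^0-f^0(\hat x),\psi^*\}$, and this gives (9). ¤

## 3. Two Tolerances and Two Tuning Parameters

It remains to pick the right member of the list in Theorem 1. We shall show that this cannot be done. The specifications in this section do not depend on $x$, so that $\psi^*$ is a number, and we identify the tuning plane with $\mathbb C$.

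The idea is to force the rule to pass between two fixed obstacles along some curve crossing $E$. The rule may choose this curve. Two further families of obstacles, moving on different scales, record the curve as an element of a product of two free groups. We use Mihailova's subgroup of this product [16]. Its use in braid groups goes back to Makanina [17], and the pushing of a disc in Proposition 3 is a standard device [18].

Fix a finitely presented group $G_0=\langle a_1,\dots,a_{g-1}\mid r_1,\dots,r_\nu\rangle$ whose word problem is unsolvable (Novikov and Boone; see [19]). Let $F$ be the free group on $a_1,\dots,a_g$, let $t=a_g$, and put

$$H=\{(v,v')\in F\times F\mid v=v'\text{ in }G_0*\langle t\rangle\}.$$

The subgroup $H$ is generated by the pairs $(a_i,a_i)$ and $(1,r_j)$, which we list as $h_1,\dots,h_q$. Given a word $w$ in $a_1,\dots,a_{g-1}$, put

$$h_*=(t,t),\qquad h_0=(t,wtw^{-1}).$$

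If $h_0\in H$, then $w=1$ in $G_0$, by the normal form in a free product. Conversely, if $w=1$ in $G_0$, then

$$h=(1,w)\in H\quad\text{and}\quad h_0=hh_*h^{-1}. \tag{10}$$

Let $A=\{-4,-12,\dots,4-8g\}\subset\mathbb C$. Let $W$ be the union of the boundaries of the squares of side 8, with sides parallel to the axes, centered at the points of $A$. Then $0\in W$, $\operatorname{dist}(W,A)=4$, and $|z|\le R:=8g+4$ on $\operatorname{co}W$. Put $Y=W\times W$. We identify both $\pi_1(Y,0)$ and $\pi_1((\mathbb C\setminus A)^2,0)$ with $F\times F$.

Now let

$$N=10(q+3),\qquad E=[0,N]\times[-10,10],\qquad I_i=[10i,10i+2]\quad(1\le i\le q+2).$$

Choose rational piecewise linear loops $\ell_i:\mathbb R\to Y$, with $\ell_i=0$ outside $I_i$, representing in order $h_1,\dots,h_q,h_*,h_0^{-1}$. Define

$$\Phi(\varepsilon)=(\Phi_1(\varepsilon),\Phi_2(\varepsilon))=\sum_{i=1}^{q+2}\beta_i(\varepsilon_2)\,\ell_i(\varepsilon_1), \tag{11}$$

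where the continuous functions $\beta_i$ are as follows, and are linear on the intervals not mentioned:

- for $i\le q$, $\beta_i=1$ on $[-10,-6]$ and $\beta_i=0$ on $[-5,10]$;
- $\beta_{q+1}=1$ for $|\varepsilon_2|\le2$ and $\beta_{q+1}=0$ for $|\varepsilon_2|\ge3$;
- $\beta_{q+2}\equiv1$.

Let $B$ be the union of the *blocks* $B_i=I_i\times[-6,-5]$, $i\le q$, and $I_{q+1}\times\{2\le|\varepsilon_2|\le3\}$. Then $\Phi$ maps $E$ into $(\operatorname{co}W)^2$ and $E\setminus B$ into $Y$. It vanishes on the *collars* $\varepsilon_1\le1$ and $\varepsilon_1\ge N-1$. Finally, put

$$S=[1,N-1]\times[-1,1],\qquad E_1=\{\varepsilon\in E\mid\operatorname{dist}(\varepsilon,B\cup\partial E)\ge1\},$$

and let $\gamma_0$ be the horizontal axis of $S$, oriented to the right.

**Proposition 3:** (a) Let $\gamma$ be a path in $E\setminus B$ from the left side of $E$ to the right side. If $\Phi\circ\gamma$ is null-homotopic in $(\mathbb C\setminus A)^2$, then $w=1$ in $G_0$.

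(b) If $w=1$ in $G_0$, there is a homeomorphism $\eta$ of $E$, equal to the identity on the collars, such that $\eta(S)\subset E_1$ and $\Phi\circ\eta\circ\gamma_0$ is null-homotopic in $Y$.

**Proof:** (a) On $E\setminus B$, the map $\Phi$ vanishes outside the passages

$$I_i\times[-10,-6)\ \ (i\le q),\qquad I_{q+1}\times(-2,2),\qquad I_{q+2}\times[-10,10].$$

In the $i$th passage it equals $\ell_i(\varepsilon_1)$. The path can enter or leave a passage only through a vertical side. A visit contributes $[\ell_i]^{\pm1}$ if it crosses the passage, and $1$ otherwise.

All passages but the last contribute elements of $H$. The last one separates $E$, and $\Phi$ vanishes to its right. Hence $[\Phi\circ\gamma]\in Hh_0^{-1}$. If this class is trivial, then $h_0\in H$, and so $w=1$.

(b) Let

$$D=[10q+9,10q+13]\times[-4,4],$$

$$\Omega=\{\varepsilon\in E\mid\operatorname{dist}(\varepsilon,\partial E\cup B_1\cup\dots\cup B_q)>1,\ \varepsilon_1<10(q+2)\}.$$

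The set $\Omega$ is open and connected, and contains $D$. Let $\Phi'$ be (11) with the term $i=q+1$ omitted. Then $\Phi'$ maps $\Omega\cup\gamma_0$ into $Y$, vanishes on $D$, and agrees with $\Phi$ outside the interior of $D$.

A loop in $\Omega$ that encircles $B_i$ and passes above the other blocks $B_1,\dots,B_q$ is sent by $\Phi'$ to $h_i^{\pm1}$. Hence there is a loop $\alpha$ in $\Omega$, based at the center of $D$, with $[\Phi'\circ\alpha]=h$, the element in (10).

Shrink $D$ to a very small rectangle, translate it around $\alpha$, and undo the shrinking. This motion extends to an isotopy $\eta_s$ of $E$, compactly supported in $\Omega$, which starts at the identity. Its final map $\eta$ is the identity on $D$. Since $\eta$ preserves $\Omega\setminus D$, and both $\Omega\setminus D$ and $S$ lie in $E_1$, we have $\eta(S)\subset E_1$.

Write $\gamma_0=\gamma_1\gamma_2\gamma_3$, where $\gamma_2$ is the part in $D$. Then $[\Phi\circ\eta\circ\gamma_2]=h_*$. The paths $\eta\circ\gamma_1$ and $\eta\circ\gamma_3$ avoid the interior of $D$, so their classes may be computed with $\Phi'$.

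During the isotopy, every point of $D$ traces a loop whose image under $\Phi'$ has class $h$. The path $\eta\circ\gamma_1$ is homotopic in $\Omega\cup\gamma_0$ to $\gamma_1$ followed by such a loop. Likewise, $\eta\circ\gamma_3$ is homotopic to the reverse of such a loop followed by $\gamma_3$. Since $[\Phi'\circ\gamma_1]=1$ and $[\Phi'\circ\gamma_3]=h_0^{-1}$, the total class is $hh_*h^{-1}h_0^{-1}=1$. ¤

Next we describe the tunings. Let $\Lambda=(2R+2)R$, and let $T$ be the square $|\operatorname{Re}\tau|,|\operatorname{Im}\tau|\le\Lambda$. For $p=(p_1,p_2)\in(\operatorname{co}W)^2$, put

$$U(p)=\{\tau\in T\mid|\tau\pm1|\ge\tfrac12,\ \ \operatorname{dist}(\tau+p_1,A)\ge1,\ \ \operatorname{dist}(\tau/R+p_2,A)\ge1\}.$$

The point $\Lambda$ belongs to every $U(p)$. When $p\in Y$, the three families of discs removed from $T$ lie respectively in

$$|\tau|\le\tfrac32,\qquad3\le|\tau|\le2R+1,\qquad3R\le|\tau|\le(2R+1)R.$$

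The discs thus have pairwise disjoint closures in the interior of $T$, and they move by translation as $p$ varies. Nearby configurations are therefore matched by homeomorphisms of $T$ depending continuously on $p$. In other words, the sets $U(p)$ form a locally trivial bundle over $Y$.

Let $b:[-10,10]\to T$ be a rational piecewise linear path which equals $\Lambda$ outside $(-1,1)$ and runs in turn through

$$\Lambda,\quad2,\quad1+\mathrm i,\quad0,\quad1-\mathrm i,\quad2,\quad\Lambda .$$

It winds once around $1$ and not around $-1$. Also $\operatorname{Re}b\ge0$ and $|b\pm1|\ge1/\sqrt2$, so $b$ lies in $U(0)$.

Let $Z\subset E\times T$ consist of the points $(\varepsilon,\tau)$ satisfying at least one of the following:

- $\varepsilon$ lies in a collar and $\tau=b(\varepsilon_2)$;
- $1\le\varepsilon_1\le N-1$ and $\tau=\Lambda$;
- $\varepsilon\in E_1$ and $\tau\in U(\Phi(\varepsilon))$.

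Let $O\subset E\times T$ consist of the points satisfying at least one of

$$\tau=\pm1, \tag{12a}$$

$$\tau+\Phi_1(\varepsilon)\in A\quad\text{or}\quad\tau/R+\Phi_2(\varepsilon)\in A, \tag{12b}$$

$$\varepsilon\in B\quad\text{and}\quad|\tau|\le2, \tag{12c}$$

$$\varepsilon\in\partial E\quad\text{and}\quad|\tau-b(\varepsilon_2)|\ge\tfrac12. \tag{12d}$$

Both sets are compact, semialgebraic and computable from $w$, and $Z$ projects onto $E$. They are disjoint: every point of $Z$ has $\tau\in U(\Phi(\varepsilon))$, with $\tau=\Lambda$ over $B$ and $\tau=b(\varepsilon_2)$ over $\partial E$.

**Proposition 4:** If $w=1$ in $G_0$, some continuous rule has its graph in $Z$. If $w\ne1$ in $G_0$, the graph of every continuous rule meets $O$.

**Proof:** Suppose that $w=1$, and take $\eta$ from Proposition 3(b). The map $\Phi\circ\eta:S\to Y$ vanishes on the vertical sides of $S$ and is null-homotopic along the axis. Contracting $S$ vertically onto its axis, we obtain a homotopy $\Psi_s:S\to Y$ from $\Psi_0=0$ to $\Psi_1=\Phi\circ\eta$, which vanishes on the vertical sides throughout.

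The function $b(\varepsilon_2)$ lies in $U(\Psi_0(\varepsilon))$ on $S$. On $\partial S$ it lies in $U(\Psi_s(\varepsilon))$ for all $s$, because it equals $\Lambda$ on the horizontal sides. Fibre bundles have the homotopy lifting property for CW pairs [20, Proposition 4.48]. Hence there is a continuous $v:S\to T$ with

$$v(\varepsilon)\in U(\Phi(\eta(\varepsilon)))\ \text{ on }S,\qquad v(\varepsilon)=b(\varepsilon_2)\ \text{ on }\partial S.$$

Extend $v$ to $E$ by $b(\varepsilon_2)$, and put $y=v\circ\eta^{-1}$. This rule equals $b(\varepsilon_2)$ on the collars, lies in $U(\Phi(\varepsilon))$ on $\eta(S)\subset E_1$, and equals $\Lambda$ elsewhere. Its graph is therefore in $Z$.

Now suppose that the graph of a continuous rule $y$ misses $O$. We shall deduce that $w=1$. By (12a), the function $(y-1)/(y+1)$ has a continuous argument $\vartheta$ on $E$. Let $\vartheta_0(\varepsilon_2)$ be the continuous argument of $(b-1)/(b+1)$ which equals $0$ at the bottom of $E$. It equals $2\pi$ at the top.

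By (12d), both ratios $(y\pm1)/(b\pm1)$ are at distance less than $1/\sqrt2$ from $1$ on $\partial E$. After adding a multiple of $2\pi$ to $\vartheta$, we therefore have $|\vartheta-\vartheta_0|<\pi/2$ on $\partial E$. So $\vartheta<\pi$ on the bottom side and $\vartheta>\pi$ on the top side.

The closed set $\{\vartheta=\pi\}$ thus separates the bottom from the top, and hence contains a continuum joining the left and right sides. On this continuum $y\in(-1,1)$. Consequently the relatively open set $\{|y|<2\}$ contains a path $\gamma$ from the left side to the right side. By (12c), $\gamma$ avoids $B$.

Close $\gamma$ up by the path $\gamma'$ in $\partial E$ that returns along the top. By (12b), $y+\Phi_1$ maps the simply connected set $E$ into $\mathbb C\setminus A$. The image of $\gamma\gamma'$ is therefore null-homotopic there. Deform this image, as $s$ decreases from $1$ to $0$, by

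$$sy+\Phi_1\ \text{ along }\gamma,\qquad s(y+\Phi_1)\ \text{ along }\gamma'.$$

The two formulas agree at the junctions, where $\Phi_1=0$. The first avoids $A$ because $|y|<2$ and $\Phi_1\in W$ along $\gamma$. The second avoids $A$ because (12d) gives $\operatorname{Re}(y+\Phi_1)>-1/2$ along $\gamma'$: on the vertical sides $\Phi_1=0$, and on the top $|y-\Lambda|<1/2$.

Thus $\Phi_1\circ\gamma$ is null-homotopic in $\mathbb C\setminus A$. The same argument applies to $\Phi_2$, with $y/R$ in place of $y$, since $\Lambda/R=2R+2$. Proposition 3(a) now gives $w=1$. ¤

**Theorem 3:** Fix $n_\varepsilon\ge2$ and $n_\tau\ge2$. There are boxes $E$ and $T$ of these dimensions for which no algorithm can decide, given specifications with $\psi_{E,T}\le-1$ and the promise that $|\psi^*|\ge1$, whether $\psi^*\le-1$ or $\psi^*\ge1$. This remains true under either of the following restrictions:

(i) there is only one specification;

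(ii) all specifications have the form $\zeta^k=\frac53-\kappa\|(\varepsilon,\tau)-z_k\|^2$, with a common $\kappa>0$.

**Proof:** Variables that do not occur in the specifications change neither $\psi^*$ nor $\psi_{E,T}$, so we may take $n_\varepsilon=n_\tau=2$. The boxes constructed above do not depend on $w$. By Proposition 4, it suffices to compute from $w$ specifications with $\zeta\le-1$ on $Z$ and $\zeta\ge1$ on $O$. These also give $\psi_{E,T}\le-1$, because $Z$ projects onto $E$.

For (i), a suitable rational polynomial exists by the theorems of Urysohn and Weierstrass. We find one by enumeration, testing each candidate by quantifier elimination.

For (ii), compute a rational $\delta$ with $0<\delta\le\operatorname{dist}(Z,O)$. Let the $z_k$ be those points of a sufficiently fine rational grid that lie within $\delta/3$ of $O$, and put $\kappa=6/\delta^2$. Every point of $O$ is within $\delta/3$ of some $z_k$, so $\zeta\ge1$ on $O$. Every point of $Z$ is at distance at least $2\delta/3$ from all of them, so $\zeta\le-1$ on $Z$. ¤

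Subtracting a scalar $x$ from the specifications and taking $f^0(x)=x$ makes the number $\psi^*$ of Theorem 3 the optimal value of a problem $P^*$.

**Corollary:** Let $E$ and $T$ be as in Theorem 3.

(a) No algorithm produces, for every problem $P^*$ with finite optimal value, a sequence of rational lower bounds converging to that value.

(b) Among the instances with $\psi^*\le-1$, no computable function of the data bounds the least degree of a polynomial rule satisfying $\zeta\le0$. The same holds for the least Lipschitz constant of a rule satisfying $\zeta\le0$.

(c) For specifications independent of $x$, with each fixed number $|K|$ and each fixed degree bound, there is a polynomial-time algorithm that determines the sign of $\psi^*$. However, this algorithm cannot be computed from $|K|$ and the degree bound.

**Proof:** (a) A positive lower bound would eventually certify $w\ne1$, while the words with $w=1$ can be enumerated. This would solve the word problem.

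(b) For a given degree, the existence of a polynomial rule with $\zeta\le1/2$ is decidable by quantifier elimination. A computable degree bound would thus contradict Theorem 3. A computable Lipschitz bound would give, by Bernstein approximation, a computable degree at which $\zeta\le1/2$ is attained.

(c) Apply Theorem 1 with the coefficients of the specifications as the vector $x$. The sign of $\psi^*$ is then determined by the signs of finitely many fixed integer polynomials in these coefficients. The last assertion follows from Theorem 3. ¤

## 4. The Implementable Cases

We now show that neither dimension in Theorem 3 can be lowered. Assume that $\min\{n_\varepsilon,n_\tau\}=1$. The case $n_\varepsilon=1$ is a motion planning problem in the sense of [21]. For $n_\tau=1$ we use the observation of Jeavons and Cooper [22] that local consistency solves constraints closed under maxima.

Fix rational $x$ and $c$, and let $V=\{(\varepsilon,\tau)\mid\zeta(x,\varepsilon,\tau)<c\}$, a relatively open subset of $E\times T$. Then $\psi^*(x)<c$ exactly when $V$ contains the graph of a continuous rule.

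Take a cylindrical decomposition adapted to $V$, with the coordinates $\varepsilon$ first. Its cells have connected fibres over $\varepsilon$, and whether one such fibre meets the closure of another is a semialgebraic condition on $\varepsilon$. Refine the decomposition of $E$ into connected cells on which all these conditions are constant. Over each cell $C$, the set $V$ then splits into *bands* $\Gamma$, whose fibres are exactly the components of $V_\varepsilon$, $\varepsilon\in C$.

Each band is open in $V\cap(C\times T)$. Indeed, a continuous section of the band over $C$ passes through any of its points, and nearby points of $V$ are joined to this section by segments in their fibres.

For bands over different cells, write $\Gamma\to\Gamma'$ if $\Gamma$ meets the closure of $\Gamma'$. Since $V$ is open, we have:

(∗) If $C\neq C'$ and $C$ meets the closure of $C'$, then every band over $C$ has an arrow to some band over $C'$.

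**Subalgorithm 1:** Decides whether $\psi^*(x)<c$.

*Step 1:* Compute the bands and the arrows.

*Step 2:* Delete every band that has an arrow to a deleted band, or arrows to two bands over the same cell.

*Step 3:* Delete a band $\Gamma'$ over $C'$ if, for some other cell $C$ meeting the closure of $C'$, no surviving band over $C$ has an arrow to $\Gamma'$.

*Step 4:* If a band was deleted in Step 2 or 3, go to Step 2. Otherwise answer "yes" if every cell has a surviving band, and "no" if not. ¤

**Proposition 5:** If $\min\{n_\varepsilon,n_\tau\}=1$, Subalgorithm 1 answers correctly.

**Proof:** Call a choice of one band over each cell *closed* if every arrow from a chosen band ends at a chosen band.

A continuous rule $y$ with graph in $V$ stays in one band over each cell, and this choice is closed. To see this, let $\Gamma$ be chosen and let $(\varepsilon,\tau)\in\Gamma\cap\overline{\Gamma'}$. A path in $V_\varepsilon$ from $\tau$ to $y(\varepsilon)$ also lies in $V_{\varepsilon'}$ for all nearby $\varepsilon'$, so $\Gamma'$ is chosen.

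Conversely, the union of a closed choice is open in $E\times T$ and has nonempty connected fibres. It therefore contains the graph of a continuous rule. For $n_\tau=1$, glue local constant rules by a partition of unity. For $n_\varepsilon=1$, use constant rules on short intervals and join them by paths near the junctions.

By (∗), no member of a closed choice is ever deleted. It remains to construct a closed choice when every cell has a survivor. If $n_\varepsilon=1$, the cells form a chain of points and intervals. By (∗) and Steps 2 and 3, any survivor over the left endpoint can be continued, cell by cell, to the right endpoint.

If $n_\tau=1$, choose the highest survivor over each cell. Let $\Gamma$ be chosen over $C$, and let $\Gamma\to\Gamma'$ over $C'$. Then $\Gamma'$ survives. Let $\Gamma'_*\ge\Gamma'$ be the band chosen over $C'$. By Step 3, some survivor $\Gamma_*\le\Gamma$ over $C$ has $\Gamma_*\to\Gamma'_*$.

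Take $\varepsilon\in C\cap\overline{C'}$, and take $\tau_*\le\tau$ in the fibres of $\Gamma_*$ and $\Gamma$ over $\varepsilon$. Along some sequence $\varepsilon'\to\varepsilon$ in $C'$, the points $(\varepsilon',\tau_*)$ and $(\varepsilon',\tau)$ lie in fixed bands. By Step 2, these are $\Gamma'_*$ and $\Gamma'$. Hence $\Gamma'_*\le\Gamma'$, so that $\Gamma'$ is the chosen band. ¤

**Theorem 4:** Fix $n$, $n_\varepsilon$ and $n_\tau$, with $\min\{n_\varepsilon,n_\tau\}=1$. A quantifier-free description of $\psi^*$, and the optimal value of $P^*$, can be computed in time polynomial in the size of the data, with polynomials written densely.

**Proof:** In a fixed number of variables, quantifier elimination, cylindrical decomposition and the choice of rational points in open cells take polynomial time [13]. In particular, so does Subalgorithm 1.

Proposition 1 describes $\Sigma$ by a formula whose number of variables does not depend on $|K|$. Compute the decomposition used in Theorem 1. In each open cell of $\mathbb R^n$, take a rational point $x$ and rational levels separating the elements of $\Sigma_x$. Subalgorithm 1 then identifies the graph of $\psi^*$ over that cell. The whole graph is the closure of the union of these pieces. One more quantifier elimination gives the optimal value. ¤

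## 5. Conclusion

For polynomial specifications on boxes, minimization over all continuous tuning rules produces a semialgebraic function with a finite optimality condition. The passage from the data to this function is effective exactly when there is one tolerance or one tuning parameter. With two of each, even a convergent sequence of computable lower bounds is unavailable, so the outer approximations method of [1] cannot be extended to $P^*$.

We have dealt only with the infimum in (2), and have not addressed its attainment. Theorem 4 is a complexity bound, and we make no claim for the practical speed of its algorithm.

## APPENDIX: THE ROLE OF THE BALANCE CONDITION

The optimality function $\theta$ of [1, (29b)] perturbs $x$ and each value $\tau_\varepsilon$ of a given rule. It does not move values from one tolerance to another, and so it has no analogue of (4c). The following example shows that the finiteness in Theorem 1 depends on this condition.

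Let $E=[-1,1]$, $T=[-2,2]$, $f^0(x)=x$ and $\zeta=\tau^3-\varepsilon-x$. Then $\psi^*(x)=-7-x$, and the solution of $P^*$ is $x=-7$.

For every $x\in[-1,1]$, the continuous rule $y(\varepsilon)=(\varepsilon+x)^{1/3}$ is feasible. At $\varepsilon=-x$ it gives $\zeta=0$ and $\nabla_\tau\zeta=0$. For a design direction $h$, the maximum defining $\theta$ therefore contains both $h$ and $-h$. Thus $\theta=0$ on a whole interval of nonoptimal designs, and (4a,b) hold at the level $0$ for each of them.

On the other hand, (4b) forces $\tau_j\in\{-2,0\}$ whenever $\tau_j$ has positive weight, and (4c) forces $\varepsilon=-1$. Hence $\Sigma_x=\{-7-x,\,1-x\}$, and only the two designs $x=-7$ and $x=1$ admit a balanced system at the level $0$.
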